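\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dz}{\mathrm{Dim}_\zeta}
\newcommand{\val}{\mathrm{val}}

\title{\bf A Castelnuovo Bound for Zeta-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a set $A$ of positive integers, let $\Dz(A)$ denote its
\emph{zeta-dimension}, the exponent of convergence of $\sum_{n\in A}n^{-s}$,
and let $S_{k,d}(A)$ consist of all sums of $k$ products of $d$ elements of $A$.
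We prove that for every $d$ there is a $k$ such that every set $A$ of
zeta-dimension $\alpha$ satisfies
\[
\Dz(S_{k,d}(A))\ \ge\ \frac1d\sum_{j=1}^d\min\{1,j\alpha\}.
\]
The bound is sharp for every $\alpha$ and $d$, however large $k$ is taken.
It follows from an inequality for finite sets that has the form of
Castelnuovo's bound for algebraic curves. As a consequence, we determine the
largest zeta-dimension that a complement-free McKenzie--Wagner circuit of given
degree can guarantee on an input set of given zeta-dimension.
\end{abstract}

\section{Introduction}\label{sec:1}

A sparse set of integers can be nearly closed under addition or under
multiplication, but one expects it to grow when the two operations are
combined. Zeta-dimension gives a demanding test of this expectation, because it
weighs the number of elements of a set against their magnitude. A set with $n$
elements below $x$ may have about $n^2$ pairwise products, but these are spread
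over a range of length $x^2$, and no dimension is gained.

Doty, Gu, Lutz, Mayordomo, and Moser \cite{DGLMM} settled the effect of a single
operation. The zeta-dimension of a pointwise product is the larger of the
dimensions of the factors, as Staiger \cite{Stai} had shown. The zeta-dimension
of a pointwise sum is at least the larger of the dimensions of the summands,
and this lower bound is attained. Applied one operation at a time to a set of
dimension $\alpha$, their theorem thus gives the lower bound $\alpha$ for every
sum of products, and nothing more.

Sum-product estimates for finite sets meet the same obstacle. Shakan observed
that $n$ positive integers determine at least $n^2$ numbers of the form $ab+c$
(see \cite{RRSS}), and his argument iterates to give $n^d$ values in degree $d$.
No bound in terms of $n$ alone can have a larger order, as $\{1,\dots,n\}$
shows, and $n^d$ values below $x^d$ again correspond to dimension $\alpha$.
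Discretized sum-product theorems \cite{Bour,GKZ} do give gains in dimension, but
they assume a nonconcentration condition that a set of given zeta-dimension
need not satisfy. Exact dimension formulas are known in other situations, such
as sums with a generic dilation \cite{Glas}, sums of sets invariant in
independent bases \cite{GMR}, and certain sums and products of sets of unit
fractions \cite{GuJi}.

This paper finds the optimal lower bound for sums of $d$-fold products of an
arbitrary set of positive integers, once the number of summands exceeds a
constant depending only on $d$. For a set of zeta-dimension $\alpha$, the bound is
\begin{equation}\label{eq:c}
c_d(\alpha)=\frac1d\sum_{j=1}^d\min\{1,j\alpha\}.
\end{equation}
For example, $c_2(\alpha)=\min\{3\alpha/2,(1+\alpha)/2\}$. We do not determine
the least number of summands that suffices.

The sum in \eqref{eq:c} comes from nineteenth-century geometry. Castelnuovo
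\cite{Cast} (see \cite[Chapter III]{ACGH}) showed that the Hilbert function $h$
of a nondegenerate irreducible curve of degree $e$ in complex projective
$r$-space satisfies
\begin{equation}\label{eq:cast}
h(j)-h(j-1)\ge\min\{e,\ j(r-1)+1\}.
\end{equation}
Lev \cite{Lev} proved an inequality of this shape for the cardinalities of
iterated sumsets. Ours concerns the \emph{logarithms} of the cardinalities of
sums of products, with $\log|A|$ in the role of $r$ and $\log\max A$ in the role
of $e$. The closest earlier result that we know is due to Glibichuk and Konyagin
\cite[Lemma 5.2]{GK}: for a set of $n\ge5$ residues modulo a prime $p$, the sums
and differences of $O(4^j)$ products of $j$ elements take at least
$\frac38\min\{n^j,(p-1)/2\}$ values. We adapt their argument, with expansions in
the base $\max A$ replacing residues modulo $p$.

Section \ref{sec:2} states the lower bound and describes the sets that attain
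it. Section \ref{sec:3} states the finite inequality, which is sharp up to a
power of a logarithm, and the two lemmas on which it rests. Section \ref{sec:4}
applies the bound to circuits over sets of natural numbers. The proofs are in
the appendices. All logarithms have base $2$.

\section{Sums of Products in $\Z^+$}\label{sec:2}

The \emph{zeta-dimension} $\Dz(A)$ of $A\subseteq\Z^+$ is the infimum of the
$s\ge0$ for which $\sum_{n\in A}n^{-s}$ converges. We work throughout with
Cahen's formula (\cite{Cahen}; see \cite[Theorem 2.1]{DGLMM}),
\begin{equation}\label{eq:cahen}
\Dz(A)=\limsup_{x\to\infty}\frac{\log|A\cap[1,x]|}{\log x}
\qquad(A\ne\varnothing).
\end{equation}
If a set contains $0$, we ignore that element when taking its dimension.

For $X,Y\subseteq\R$, we write $X+Y$, $X-Y$, and $X*Y$ for the pointwise sum,
difference, and product, and $\lambda X$ for the dilate
$\{\lambda x\mid x\in X\}$. The sum of $k$ copies of $X$ is $X^{+k}$, and the
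product of $d$ copies is $X^{*d}$, with $X^{*0}=\{1\}$. Our subject is the set
\[
S_{k,d}(X)=(X^{*d})^{+k}.
\]
For nonempty $X$, the set $S_{k+1,d}(X)$ contains a translate of $S_{k,d}(X)$, so
lower bounds on cardinality or dimension persist as $k$ increases.

\begin{theorem}[Staiger \cite{Stai}; Doty et al.\ {\cite[Theorem 5.6]{DGLMM}}]\label{th:old}
For nonempty $A,B\subseteq\Z^+$ of zeta-dimensions $\alpha$ and $\beta$,
\[
\Dz(A*B)=\max\{\alpha,\beta\}\le\Dz(A+B)\le\alpha+\beta .
\]
Every value of $\Dz(A+B)$ in $[0,1]$ that these inequalities allow occurs for
some such pair.
\end{theorem}

In particular, $\alpha\le\Dz(S_{k,d}(A))\le k\alpha$. The next example shows
what improvement of the lower bound one can hope for.

\begin{example}\label{ex:E}
Let $N_1=4$ and $N_{i+1}=2^{N_i}$. For $\alpha\in[0,1]$, let
\[
E_\alpha=\bigcup_{i\ge1}\{N_i+r\mid r\in\Z,\ 0\le r\le N_i^\alpha\}.
\]
Then $\Dz(E_\alpha)=\alpha$ by \eqref{eq:cahen}. A sum of $k$ products of two
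elements of the block at $N=N_i$ has the form $kN^2+g_1N+g_2$, where
$g_1=O(N^\alpha)$ and $g_2=O(N^{2\alpha})$. There are $O(N^{3\alpha})$ such
numbers, and they lie in an interval of length $O(N^{1+\alpha})$. Comparing
these two bounds with the magnitude $N^2$ gives the two branches of
$c_2(\alpha)$.
\end{example}

Our main theorem says that, given enough summands, no set grows less than this
one.

\begin{theorem}[Castelnuovo bound for zeta-dimension]\label{th:main}
For every $d\in\Z^+$ there exists $k\in\Z^+$ such that, for all
$A\subseteq\Z^+$,
\[
\Dz(S_{k,d}(A))\ge c_d(\Dz(A)).
\]
\end{theorem}

As in Theorem \ref{th:old}, the bound is attained, and so is every larger value.

\begin{theorem}[sharpness]\label{th:sharp}
\leavevmode
\begin{enumerate}
\item For all $\alpha\in[0,1]$ and all $k,d\in\Z^+$,
\[
\Dz(S_{k,d}(E_\alpha\cup\{0,1\}))\le c_d(\alpha).
\]
\item If $d\in\Z^+$, $0<\alpha\le1$, and $c_d(\alpha)\le\gamma\le1$, then there
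is a set $A\subseteq\Z^+$ such that $\Dz(A)=\alpha$ and
$\Dz(S_{k,d}(A))=\gamma$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

The bound has two regimes. As long as $d\alpha\le1$, we have
$c_d(\alpha)=\frac{d+1}2\alpha$. Once $d\alpha\ge1$, we have
\[
c_d(\alpha)=1-\frac{g(\alpha)}d,\qquad\text{where }
g(\alpha)=\sum_{j\ge1}\max\{0,1-j\alpha\}.
\]
The quantity $g(\alpha)$ corresponds to Castelnuovo's upper bound on the genus
of a curve.

\section{Sums of Products in Finite Sets}\label{sec:3}

\begin{definition}
A finite set $A\subseteq\R$ is \emph{normalized} if $\min A=1$ and distinct
elements of $A$ differ by at least $1$.
\end{definition}

Any finite set of positive integers that contains $1$ is normalized. For a
normalized set $A$ we write $n=|A|$ and $q=\max A$, so that $n\le q$. A
\emph{$j$-form} of \emph{length} $m$ is a set
\[
F=\lambda_1A+\dots+\lambda_mA,\qquad \lambda_1,\dots,\lambda_m\in A^{*(j-1)}.
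\]
It is a subset of $S_{m,j}(A)$. Since $1,q\in A$, both $F$ and $qF$ are
$(j+1)$-forms.

\begin{theorem}[Castelnuovo bound for finite sets]\label{th:finite}
For every $d\in\Z^+$ there are constants $k$ and $C$ such that every normalized
set $A$ with $n\ge2$ has a $d$-form $F$ of length at most $k$ with
\[
|S_{k,d}(A)|\ \ge\ |F|\ \ge\ (\log 2n)^{-C}\prod_{j=1}^d\min\{q,n^j\}.
\]
\end{theorem}

Some normalization is needed, since dilating $A$ changes $q$ but not
$|S_{k,d}(A)|$. When $q\ge n^d$, the theorem replaces the exponent $d$ mentioned
in the introduction by $d(d+1)/2$. It can also be read as an inverse theorem.
Taking $d=2$, if $|S_{k,2}(A)|\le Kn^2$ and $K<n(\log 2n)^{-C}$, then
$q\le Kn(\log2n)^C$, so $A$ is dense in an interval.

\begin{observation}\label{ob:sharp}
For integers $2\le n\le q$, the set $A=\{1,\dots,n-1\}\cup\{q\}$ satisfies
\[
|S_{k,d}(A)|\le(d+1)(2k)^{d+1}\prod_{j=1}^d\min\{q,n^j\}.
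\]
\end{observation}

Castelnuovo's proof of \eqref{eq:cast} restricts forms to a general hyperplane
section. For integers, the corresponding step would be reduction modulo $q$.
However, we have no control over the divisors of $q$, and the residues of $A$
may lie almost entirely in a small ideal. We therefore use expansions in base
$q$, which allow us to work in the field $\R$.

Let $A$ be normalized with $n\ge4$, so that $q\ge4$. The \emph{value} of a
bounded real sequence $w=(w_0,w_1,\dots)$ is $\val(w)=\sum_{i\ge0}w_iq^{-i}$.

\begin{definition}
Let $W\subseteq\R$ be finite and nonempty.
\begin{enumerate}
\item $W$ is a \emph{digit set} with \emph{margin} $\gamma>0$ if
$|\val(w)-\val(w')|\ge\gamma$ for all sequences $w,w'$ over $W$ with
$w_0\ne w_0'$.
\item $W$ has \emph{type} $(j,m)$ if there is a $j$-form $F$ of length at most
$m$ such that
\[
W\subseteq\sum_{i=0}^{m-1}q^{-i}(F-F).
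\]
\end{enumerate}
\end{definition}

The first lemma supplies a digit set for each factor in Theorem
\ref{th:finite}.

\begin{lemma}[large digit sets]\label{lm:digits}
For every $j\in\Z^+$ there are constants $m$ and $C$ such that, for every
normalized $A$ with $n\ge4$, there is a digit set $W$ of type $(j,m)$ and margin
$q^{-m}$ with
\[
|W|\ge(\log n)^{-C}\min\{q,n^j\}.
\]
\end{lemma}

Its proof combines several known ideas. We choose a multiplier in or near a set
of ratios of differences, following \cite{GK}. We distinguish whether that set
has a gap or is dense, following Guth, Katz, and Zahl \cite{GKZ}. In the dense
case we average over projections, following Kaufman \cite{Kauf}, and use a
separated projection at one scale to generate a self-similar set, following
Peres and Shmerkin \cite{PS}. No nonconcentration hypothesis on $A$ is needed,
because the self-similar measure of a digit set is always nonconcentrated
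inside a suitable interval.

The second lemma converts a digit set into growth. It is here that the powers
of $q$ in the definition of type are removed, so that they do not add to the
degree.

\begin{lemma}[growth from digit sets]\label{lm:carry}
Let $A$ be normalized with $n\ge4$, and let $W$ be a digit set of type $(j,m)$.
Then there is a $j$-form $G$ of length at most $m^2$ such that, for every finite
nonempty $X\subseteq\R$,
\[
|X+qX+G-G|\ge|W|\,|X|.
\]
\end{lemma}

These lemmas give a version of Theorem \ref{th:finite} in which subtraction is
allowed. Each minus sign can then be removed at a cost controlled by the
additive growth of $A$. Starting the iteration from a long enough sum
$A+\dots+A$ recovers the whole of this cost.

\section{Zeta-Dimension and Circuits}\label{sec:4}

Theorem \ref{th:old} was presented in \cite{DGLMM} in connection with the
circuits of McKenzie and Wagner \cite{MW}, whose wires carry sets of natural
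numbers. Call such a circuit \emph{complement-free} if its gates are $\cup$,
$\cap$, $+$, and $*$. We allow one variable input in addition to singleton
constants, and we write $\Gamma(A)$ for the output of the circuit $\Gamma$ when
the variable has the value $A$. Constants have \emph{degree} $0$ and the
variable has degree $1$. A $*$ gate adds the degrees of its arguments, and every
other gate takes their maximum. The degree of $\Gamma$ is that of its output.

\begin{corollary}\label{co:circuits}
For all $d\in\Z^+$ and $\alpha\in[0,1]$,
\[
\max_\Gamma\ \inf\{\Dz(\Gamma(A))\mid A\subseteq\Z^+,\ \Dz(A)=\alpha\}
=c_d(\alpha),
\]
where $\Gamma$ ranges over the complement-free circuits of degree at most $d$.
For each $d$, one circuit attains the maximum for all $\alpha$.
\end{corollary}

Thus, for $0<\alpha<1$, complement-free circuits can raise all sets of dimension
$\alpha$ as close to dimension $1$ as we like, but none of them raises
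$E_\alpha$ to dimension $1$.

It remains to find the least $k$ for which Theorem \ref{th:main} holds. Theorem
\ref{th:old}, applied with $0<\alpha\le1/d$, shows that $k\ge(d+1)/2$, and the
value produced by our proof is much larger. For $d=2$, do two summands already
suffice?

\newpage
\appendix

\section{Appendix -- Sums of Products in $\Z^+$}

This appendix uses Theorem \ref{th:finite}, whose proof in Appendix
\ref{app:finite} does not depend on anything here.

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $k$ and $C$ from Theorem \ref{th:finite}, and let $\alpha=\Dz(A)$. Since
$c_d(0)=0$, we may assume that $\alpha>0$. Let $a_0<a_1<\cdots$ be the elements
of $A$, put $a=a_0$, and let $A'=\{a_0,a_a,a_{2a},\dots\}$. Distinct elements of
$A'$ differ by at least $a$, and $\Dz(A')=\alpha$ by \eqref{eq:cahen}.

Fix $0<\beta<\alpha$. There are arbitrarily large $x$ with
$|A'\cap[1,x]|\ge x^\beta$. Lowering $x$ to the nearest element of $A'$
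preserves this inequality, so we may take $x\in A'$. The set
$B=a^{-1}(A'\cap[1,x])$ is normalized, with $\max B=x/a$ and
$x^\beta\le|B|\le x$. Since $a^dS_{k,d}(B)\subseteq S_{k,d}(A)\cap[1,kx^d]$,
Theorem \ref{th:finite} gives
\[
|S_{k,d}(A)\cap[1,kx^d]|
\ge(\log2x)^{-C}\prod_{j=1}^d\min\{x/a,\,x^{j\beta}\}
\ge a^{-d}(\log 2x)^{-C}x^{d\,c_d(\beta)}.
\]
Hence $\Dz(S_{k,d}(A))\ge c_d(\beta)$. Now let $\beta$ tend to $\alpha$.
\end{proof}

\begin{lemma}\label{lm:count}
Let $N,e\in\Z^+$, $1\le y\le N$, and $L\ge1$. The sums $\sum_{j=0}^eg_jN^{e-j}$
with integers $0\le g_j\le Ly^j$ take at most
$(e+1)(2L)^{e+1}\prod_{j=1}^e\min\{N,y^j\}$ values.
\end{lemma}

\begin{proof}
Let $p$ be the largest $j\le e$ with $y^j\le N$. For each $j<p$ there are at
most $2Ly^j$ choices of $g_j$. Since $y\le N$, the terms with $j\ge p$ add up to
an integer between $0$ and $(e+1)Ly^pN^{e-p}$, for which there are at most
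$2(e+1)Ly^pN^{e-p}$ choices. Multiplying these bounds gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
For part 1, write $S=S_{k,d}(E_\alpha\cup\{0,1\})$. Let $N=N_i\le x<N_{i+1}$,
where $i\ge2$, and let $e\ge1$ be the largest integer with $e\le d$ and
$N^e\le x$.

Consider a nonzero product occurring in an element of $S\cap[1,x]$. It has no
factor from a block after the $i$th, and it has some number $f\le e$ of factors
from the $i$th block. Each other factor is at most $2N_{i-1}=2\log N$. Expanding
the factors $N+r$ writes the product as $\sum_{l=0}^fb_lN^{f-l}$ with integers
$0\le b_l\le(4\log N)^dN^{l\alpha}$. Here $N^{f-l}=N^{e-j}$ with
$j=l+e-f\ge l$. Every element of $S\cap[1,x]$ therefore has the form in Lemma
\ref{lm:count}, with $y=N^\alpha$ and $L=k(4\log N)^d$. It follows that
\[
|S\cap[1,x]|\le(\log N)^{O(1)}N^{e\,c_e(\alpha)}
\le(\log x)^{O(1)}x^{c_e(\alpha)},
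\]
with constants depending only on $k$ and $d$. Averages of a nondecreasing
sequence are nondecreasing, so $c_e(\alpha)\le c_d(\alpha)$. Part 1 now follows
from \eqref{eq:cahen}.

For part 2, the function $c_d$ is continuous and $c_d(1)=1$, so there is a
$\beta\in[\alpha,1]$ with $c_d(\beta)=\gamma$. Let $h=\lceil\beta/\alpha\rceil$
and $M_i=\lfloor N_i^{\beta/h}\rfloor$, and put
\[
A=E_\alpha\cup\bigcup_{i\ge1}
\{N_i+uM_i^{\,l}\mid u,l\in\Z,\ 0\le u<M_i,\ 0\le l<h\}.
\]
Then $E_\alpha\subseteq A\subseteq E_\beta$. At most $hN_i^\alpha$ elements have
been added to the $i$th block, so $\Dz(A)=\alpha$. Part 1 gives
$\Dz(S_{k,d}(A))\le\gamma$ for all $k$.

The set $A^{+h}$ contains the $M_i^h$ consecutive integers starting at $hN_i$,
so $\Dz(A^{+h})\ge\beta$. Let $k_0$ be the constant of Theorem \ref{th:main}.
Since $S_{k_0,d}(A^{+h})\subseteq S_{k_0h^d,d}(A)$, that theorem gives
$\Dz(S_{k,d}(A))\ge c_d(\beta)=\gamma$ for all $k\ge k_0h^d$.
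\end{proof}

\section{Appendix -- Sums of Products in Finite Sets}\label{app:finite}

Until the proof of Theorem \ref{th:finite}, $A$ is a normalized set with
$n\ge4$, and hence $q\ge4$. For an interval $I$, the notation $|I|$ means its
length.

We first record some properties of digit sets. Write
$W^{[t]}=\sum_{i=0}^{t-1}q^{-i}W$. If $W$ has margin $\gamma$, then two
sequences over $W$ that first differ at index $i$ have values at least
$\gamma q^{-i}$ apart. The same holds for two finite sequences of equal length,
because we can extend them by a common tail. Thus
\begin{equation}\label{eq:free}
|W^{[t]}|=|W|^t,\quad\text{and distinct elements of $W^{[t]}$ differ by at
least $\gamma q^{-t}$.}
\end{equation}
All the sets $W^{[t]}$ lie in one bounded interval, so letting $t\to\infty$
shows that $|W|\le q$.

\begin{lemma}\label{lm:types}
Let $W$ have type $(j,m)$.
\begin{enumerate}
\item $W$ has type $(j',m')$ whenever $j'\ge j$ and $m'\ge m$. The set $-W$ and
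the nonempty subsets of $W$ have type $(j,m)$, and $q^{-i}W$ has type $(j,m+i)$
for each integer $i\ge0$.
\item A sum of $p$ sets of type $(j,m)$ has type $(j,pm)$.
\item If $x$ belongs to a set of type $(l,m)$, then $xW$ has type $(j+l,4m^3)$.
\item $|W|\le n^{2m^2}$ and $W\subseteq[-q^{m+j},q^{m+j}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 2 hold because $F-F$ is symmetric and contains $0$, a $j$-form is a
$(j+1)$-form, and a sum of $j$-forms is a $j$-form. In part 3, $x$ is a sum of
at most $2m^2$ numbers $\pm q^{-i}\lambda$ with $0\le i<m$ and
$\lambda\in A^{*l}$. Each set $\pm q^{-i}\lambda W$ has type $(j+l,2m)$, and
$xW$ is contained in the sum of these sets. Part 4 follows from $|F|\le n^m$,
$F\subseteq[0,mq^j]$, and $m^2\le q^m$.
\end{proof}

For a digit set $W$, let $\mu_W$ be the distribution of $\val(w)$ when the
digits $w_i$ are independent and uniform in $W$.

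\begin{lemma}\label{lm:window}
Let $W\subseteq[-M,M]$ be a digit set with margin $\gamma$ and $|W|=q^s\ge2$.
There is a closed interval $I$ with $\gamma\le|I|\le4M$ and $\mu_W(I)>0$ such
that, for every closed interval $J$ of positive length,
\[
\mu_W(J)\le2\left(\frac{|J|}{|I|}\right)^s\mu_W(I).
\]
\end{lemma}

\begin{proof}
Put $\phi(J)=\mu_W(J)/|J|^s$. Suppose that $\mu_W(J)>0$ and $|J|<\gamma$. All
sequences with values in $J$ then have the same first digit $w_0$, so
$J'=q(J-w_0)$ satisfies $\mu_W(J')=|W|\mu_W(J)$. Hence $\phi(J')=\phi(J)$. By
repeating this step, we see that every positive value of $\phi$ is taken on an
interval of length at least $\gamma$.

All values of sequences lie in $[-2M,2M]$. So $\gamma\le4M$, and
$\phi(J)\le\phi([-2M,2M])$ whenever $|J|>4M$. The supremum of $\phi$ therefore
equals its supremum over intervals with $\gamma\le|J|\le4M$, which is positive
and at most $\gamma^{-s}$. Choose $I$ among these intervals with $\phi(I)$ at
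least half the supremum.
\end{proof}

The next lemma is a standard single-scale form of Kaufman's argument
\cite{Kauf}.

\begin{lemma}\label{lm:proj}
Let $0\le\sigma\le1$. Let $\nu$ be a probability measure on a compact set
$Z\subseteq[0,1]^2$ that, for every $\rho>0$, gives measure at most
$16\rho^\sigma$ to each closed axis-parallel square of side $2\rho$. Then there
is a $\theta\in[0,1]$ such that $\{x-\theta y\mid(x,y)\in Z\}$ contains at least
$cq^\sigma/\log q$ points that are pairwise more than $7/q$ apart. Here $c>0$ is
an absolute constant.
\end{lemma}

\begin{proof}
Choose $(x,y)$ and $(x',y')$ according to $\nu$ and $\theta$ uniformly in
$[0,1]$, all independently. Put $\epsilon=14/q$ and
$\Delta=\max\{|x-x'|,|y-y'|\}$. Call the event
$|(x-x')-\theta(y-y')|\le\epsilon$ a \emph{collision}.

Given two points with $\Delta>0$, a collision has probability at most
$4\epsilon/\Delta$. Indeed, if $|y-y'|\ge\Delta/2$, then the relevant $\theta$
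lie in an interval of at most that length. Otherwise
$|(x-x')-\theta(y-y')|>\Delta/2$ for all $\theta$, so a collision is possible
only if $4\epsilon/\Delta>1$.

By hypothesis, $\Pr[\Delta\le\rho]\le16\rho^\sigma$. Splitting into the ranges
$\Delta\le1/q$ and $2^{i-1}/q<\Delta\le2^i/q$, we bound the probability of a
collision by
\[
p=16q^{-\sigma}+\sum_{i=1}^{\lceil\log q\rceil}
16\,(2^i/q)^\sigma\cdot112\cdot2^{-i}=O(q^{-\sigma}\log q).
\]
Fix a $\theta$ for which the probability of a collision is at most $p$. In the
projection of $Z$, take a maximal set of points pairwise more than $7/q$ apart,
say $N$ of them. By maximality, the projection can be partitioned into $N$ Borel
sets of diameter at most $\epsilon$. By the Cauchy--Schwarz inequality, two
independent points project into the same part with probability at least $1/N$.
Hence $N\ge1/p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:digits}]
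Form $V$ by taking every second element of $A$, beginning with the least, and
subtracting $1$. Then $V\subseteq A-A$, so $V$ has type $(1,1)$, and
$|V|\ge n/2\ge2$. The elements of $V$ lie in $[0,q-1]$ and are at least $2$
apart. Since $(q-1)\sum_{i\ge1}q^{-i}=1$, the set $V$ is a digit set with margin
$1$. This proves the case $j=1$.

Let $j\ge2$, and let $U$ be the digit set obtained for $j-1$. If $U$ is a
singleton, replace it by $V$. By Lemma \ref{lm:types}, there is an integer $m$,
depending only on $j$, such that $U$ has type $(j-1,m)$, $V$ has type $(1,m)$,
and both sets have margin $q^{-m}$ and lie in $[-q^m,q^m]$. Put
\[
r=2m+3,\qquad t=4r,\qquad\eta=q^{-r},\qquad\Lambda=q^{r-1}.
\]
Truncating a sequence over $U$ or $V$ to its first $t$ digits changes its value
by at most $2q^{m-t}$. For $0\le\xi\le\Lambda+1$ we have $1+\xi\le q^r$, and so
\begin{equation}\label{eq:tail}
(1+\xi)\cdot4q^{m-t}\le q^{r+m+1-t}=q^{-m-2r-2}.
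\end{equation}
Consider the finite set
\[
R=\{a/b\mid a\in U^{[t]}-U^{[t]},\ b\in V^{[t]}-V^{[t]},\ b\ne0\},
\]
which contains $0$. In each of two cases we will choose some $\xi_0\in R$ and
construct a digit set $W'$ with margin $q^{-3r}$.

\medskip\noindent
\emph{Case 1. There is a $\xi_0\in R\cap[0,\Lambda]$ with
$R\cap(\xi_0,\xi_0+2\eta)=\varnothing$.}

Let $\xi=\xi_0+\eta$. This number is at distance at least $\eta$ from $R$. Take
sequences $u,u'$ over $U$ and $v,v'$ over $V$ with $(u_0,v_0)\ne(u_0',v_0')$,
and put
\[
a'=\sum_{i<t}(u_i-u_i')q^{-i},\qquad
b'=\sum_{i<t}(v_i-v_i')q^{-i},\qquad z=|a'-\xi b'|.
\]
Either $b'=0$ or $a'/b'\in R$, so $z\ge\eta|b'|$. Thus $|b'|\le q^rz$ and
$|a'|\le z+\xi|b'|\le q^{2r}z$. The margins of $U$ and $V$ give
$\max\{|a'|,|b'|\}\ge q^{-m}$, so $z\ge q^{-m-2r}$. Restoring the tails and
using \eqref{eq:tail}, we obtain
\[
|\val(u-\xi v)-\val(u'-\xi v')|\ge q^{-m-2r}-q^{-m-2r-2}\ge q^{-3r}.
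\]
Applied to sequences that agree after the first digit, this shows that
$(u_0,v_0)\mapsto u_0-\xi v_0$ is injective on $U\times V$. Hence
\[
W'=U-(\xi_0+\eta)V
\]
has $|U||V|$ elements, and it is a digit set with margin $q^{-3r}$.

\medskip\noindent
\emph{Case 2. There is no such $\xi_0$.}

Given $\xi\in[0,\Lambda]$, let $\xi_0\ge0$ be the largest element of $R$ not
exceeding $\xi$. Some element of $R$ lies in $(\xi_0,\xi_0+2\eta)$, and it must
exceed $\xi$. Therefore
\begin{equation}\label{eq:dense}
\text{each $\xi\in[0,\Lambda]$ has a $\xi_0\in R$ with
$0\le\xi_0\le\xi<\xi_0+2\eta$.}
\end{equation}
In particular, $q\le\Lambda/(2\eta)\le|R|\le(|U||V|)^{2t}$. By part 4 of Lemma
\ref{lm:types}, $\log q=O(\log n)$, with a constant depending only on $j$.

Write $|U|=q^s$ and $|V|=q^{s'}$, where $s,s'\le1$, and let
$\sigma=\min\{1,s+s'\}$. Lemma \ref{lm:window} gives intervals $I$ for $U$ and
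$J$ for $V$, with lengths in $[q^{-m},4q^m]$. Condition $\mu_U\times\mu_V$ on
$I\times J$, and rescale each coordinate to $[0,1]$ by an increasing affine map.
For $\rho\le1$, the resulting measure gives a square of side $2\rho$ mass at
most $4(2\rho)^{s+s'}\le16\rho^\sigma$. For $\rho>1$ the bound $16\rho^\sigma$
is trivial. Apply Lemma \ref{lm:proj}, taking for $Z$ the rescaled set of pairs
of values that lie in $I\times J$, and put
\[
\xi=\theta|I|/|J|\le4q^{2m}\le\Lambda,\qquad\delta=|I|/q\ge q^{-m-1}.
\]
Undoing the rescaling gives at least $c\min\{q,|U||V|\}/\log q$ numbers
$x-\xi y$ that are pairwise more than $7\delta$ apart, where $x\in I$ and
$y\in J$ are values of sequences over $U$ and $V$, respectively. These numbers
lie in an interval of length $|I|+\xi|J|\le2q\delta$.

In each of them, replace $\xi$ by the $\xi_0$ of \eqref{eq:dense}, and truncate
$x$ and $y$ to $t$ digits. Since $|y|\le2q^m$, inequality \eqref{eq:tail} shows
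that each number moves by at most
\[
4\eta q^m+(1+\xi_0)\cdot2q^{m-t}\le q^{-m-2}+q^{-m-2r-2}\le\delta.
\]
We obtain a set
\[
W'\subseteq U^{[t]}-\xi_0V^{[t]}
\]
with the same number of elements, which are at least $5\delta$ apart, and with
diameter at most $2(q+1)\delta$. In the difference of the values of two
sequences over $W'$, the digits after the first contribute at most
$2(q+1)\delta/(q-1)<4\delta$. So $W'$ is a digit set with margin
$\delta\ge q^{-3r}$.

\medskip
In both cases, write $\xi_0=a/b$ as in the definition of $R$, and let $W=bW'$.
By \eqref{eq:free}, $|b|\ge q^{-m-t}$, so $W$ is a digit set with margin
$q^{-m-t-3r}$. According to the case,
\[
W\subseteq bU-aV-q^{-r}bV\qquad\text{or}\qquad W\subseteq bU^{[t]}-aV^{[t]}.
\]
Here $a$ belongs to a set of type $(j-1,O(1))$, and $b$ belongs to a set of type
$(1,O(1))$. By Lemma \ref{lm:types}, $q^{-r}bV$ has type $(2,O(1))$, and the
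other four dilates have type $(j,O(1))$. Since $j\ge2$, the set $W$ has type
$(j,O(1))$. Finally, the induction hypothesis and $|V|\ge n/2$ give
\[
|W|\ge(\log n)^{-O(1)}\min\{q,|U||V|\}\ge(\log n)^{-O(1)}\min\{q,n^j\},
\]
where constant factors are absorbed because $\log n\ge2$. All the implied
constants depend only on $j$.
\end{proof}

The next two proofs use Ruzsa's triangle inequality \cite[Lemma 2.6]{TV}: for
finite nonempty sets $P,Q,Z\subseteq\R$,
\begin{equation}\label{eq:ruzsa}
|Z|\,|P-Q|\le|Z+P|\,|Z+Q|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:carry}]
Let $F$ be a $j$-form witnessing the type of $W$. Put $G=F^{+m}$, $Y=G-G$, and
\[
K=\frac{|X+qX+Y|}{|X|}.
\]
Let $Y_T=\sum_{i=0}^{T-1}q^iY$, with $Y_0=\{0\}$, and note that $Y_T=-Y_T$.
Applying \eqref{eq:ruzsa} with $Z=q^TX$, $P=q^T(Y+qX)$, and $Q=Y_T$ gives
\[
|Y_{T+1}+q^{T+1}X|\le K\,|Y_T+q^TX|.
\]
By induction, $|Y_T|\le|Y_T+q^TX|\le K^T|X|$ for all $T$.

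On the other hand,
\[
W^{[T]}\subseteq\sum_{l=0}^{T-1}\sum_{i=0}^{m-1}q^{-l-i}(F-F)
\subseteq\sum_{e=0}^{T+m-1}q^{-e}Y=q^{-(T+m-1)}Y_{T+m},
\]
because each exponent occurs at most $m$ times and $0\in F-F$. By
\eqref{eq:free}, $|W|^T\le K^{T+m}|X|$. Taking $T$th roots and letting
$T\to\infty$ gives $|W|\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
For $d=1$, take $F=A$. For $n<4$, the claim holds once $C$ is large enough that
the right-hand side is at most $1$. So let $d\ge2$ and $n\ge4$.

For $2\le j\le d$, let $W_j$ be the digit set given by Lemma \ref{lm:digits}.
Let $G_j$ be the $j$-form that Lemma \ref{lm:carry} associates with it, and let
$\ell_j$ be the length of $G_j$. The total $\ell=\ell_2+\dots+\ell_d$ is bounded
in terms of $d$. Choose $h\in\{1,\dots,\ell\}$ to minimize the ratio
\[
\kappa=\frac{|A^{+(h+1)}|}{|A^{+h}|}.
\]
Multiplying all $\ell$ ratios gives
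\begin{equation}\label{eq:gain}
|A^{+(\ell+1)}|\ge\kappa^\ell n.
\end{equation}
For $\lambda>0$ and any finite nonempty $P\subseteq\R$, inequality
\eqref{eq:ruzsa} with $Z=\lambda A^{+h}$ and $Q=\lambda A$ gives
\begin{equation}\label{eq:sign}
|P-\lambda A|\le\kappa\,|P+\lambda A^{+h}|.
\end{equation}

Now define
\[
X_1=A^{+(\ell+1)},\qquad
X_j=X_{j-1}+qX_{j-1}+G_j^{+(h+1)}\quad(2\le j\le d).
\]
By induction, $X_j$ is a $j$-form whose length is bounded in terms of $d$. Let
$k$ be this bound for $j=d$. Applying \eqref{eq:sign} in turn to the $\ell_j$
dilates that make up $-G_j$ replaces $-G_j$ by $G_j^{+h}$. Together with Lemma
\ref{lm:carry}, this gives
\[
|W_j|\,|X_{j-1}|\le|X_{j-1}+qX_{j-1}+G_j-G_j|\le\kappa^{\ell_j}|X_j|.
\]
We multiply these inequalities and use \eqref{eq:gain} to obtain
\[
|X_d|\ge\kappa^{-\ell}|X_1|\prod_{j=2}^d|W_j|
\ge n\prod_{j=2}^d|W_j|
\ge(\log 2n)^{-C}\prod_{j=1}^d\min\{q,n^j\},
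\]
where $C$ depends only on $d$. Since $S_{k,d}(A)$ contains a translate of $X_d$,
the theorem holds with $F=X_d$.
\end{proof}

\begin{proof}[Proof of Observation \ref{ob:sharp}]
A product of $d$ elements of $A$, exactly $d-j$ of which equal $q$, is
$gq^{d-j}$ for an integer $1\le g\le n^j$. Apply Lemma \ref{lm:count} with
$N=q$, $e=d$, $y=n$, and $L=k$.
\end{proof}

\section{Appendix -- Zeta-Dimension and Circuits}

\begin{proof}[Proof of Corollary \ref{co:circuits}]
With $k$ as in Theorem \ref{th:main}, the circuit that computes $S_{k,d}(A)$ has
degree $d$, and its infimum is at least $c_d(\alpha)$ for every $\alpha$.

For the reverse inequality, let $Q_{k,j}=S_{k,j}(E_\alpha\cup\{0,1\})$ for
$j\ge1$, and let $Q_{k,0}=\{0,\dots,k\}$. These sets increase with both indices,
and
\[
Q_{k,j}+Q_{k',j}\subseteq Q_{k+k',j},\qquad
Q_{k,j}*Q_{k',j'}\subseteq Q_{kk',j+j'}.
\]
By induction over the gates, on the input $E_\alpha$ each gate of degree $j$ in
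a complement-free circuit computes a subset of $Q_{k,j}$ for some $k$. If
$\Gamma$ has degree at most $d$, part 1 of Theorem \ref{th:sharp} therefore
gives $\Dz(\Gamma(E_\alpha))\le c_d(\alpha)$.
\end{proof}

\end{document}
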